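# Optimal Push-Out Policies for FIFO Queues with Recycles and Heterogeneous Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study throughput maximization in a single-core buffer that holds $B$ unit-sized packets, each requiring at most $k$ processing cycles. Our main subject is the FIFO queue with recycles, in which an unfinished packet returns to the tail after every cycle. Let $\rho^\rho=k$, so that $\rho\sim\ln k/\ln\ln k$. We prove that the optimal deterministic competitive ratio is $\Theta(\min\{B,\rho\})$, and that it lies between $\lfloor\rho\rfloor-2$ and $\lceil\rho\rceil+1$ when $B\ge\rho^2$. The optimal randomized ratio against an oblivious adversary is $\Theta(1+\log\min\{B,\log k\})$. Our policies use the value of $k$, and their guarantees hold under every work-conserving scheduler. We also settle the order of the competitive ratio of greedy push-out. For $B\ge2$, it is $\Theta(\log k)$ with recycles and $\Theta(\log k/\log\min\{B,\log k\})$ without them.

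**Keywords:** Buffer Management, FIFO Queueing, Round Robin, Network Processors, Online Algorithms, Competitive Analysis.

## 1 Introduction

Packets entering a network processor can need very different amounts of work. When the buffer is congested, the processor has to decide which packets to keep. The order of service, however, is often fixed by the hardware. In a plain FIFO queue, the first packet occupies the core until it is finished or dropped. In a multipass architecture [10], a packet receives one cycle and is then recycled to the tail, so long packets do not hold up short ones.

Kogan, López-Ortiz, Nikolenko, Sirotkin and Tugaryov [13] studied the plain queue. They proved a logarithmic upper bound for a lazy push-out policy, LPO. They asked for an upper bound for the natural greedy policy PO and for tight bounds on both policies. They also pointed out that only a lower bound was known for push-out with recycles.

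Behind these questions lies a more general one: how much throughput can buffer management guarantee when it cannot choose the order of service? Recycling makes this difficult. A policy needs many stored packets in case the traffic stops, but each stored packet slows down all the others. We determine the cost of this conflict and show that no work-conserving scheduler is substantially worse.

### 1.1 Our Contributions

Throughout, there is one core, $k\ge2$, and $\rho>1$ is defined by $\rho^\rho=k$.

**Deterministic policies (Section 2).** Given $k$, a deterministic policy achieves ratio $\min\{B,\lceil\rho\rceil+1\}$ under every work-conserving scheduler. With recycles, every deterministic policy has ratio at least $\min\{B-1,(1-o(1))\rho\}$, and at least $\lfloor\rho\rfloor-2$ if $B\ge\rho^2$. In the latter range, the optimal ratio is therefore determined to within an additive 4.

**Randomized policies (Section 3).** With recycles, the optimal ratio against an oblivious adversary is $\Theta(1+\log\min\{B,\log k\})$. For $B\ge\log k$, this is $\Theta(\log\log k)$. Randomization thus gives an exponential improvement, but not a constant ratio. The upper bound again uses $k$ and holds under every work-conserving scheduler.

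**Greedy policies (Section 4).** Let $B\ge2$, $k\ge8$ and $\beta=\min\{B,\ln k\}$. Both PO and LPO have ratio $\Theta(\ln k/\ln\beta)$, and the leading constant tends to 1 as $\beta\to\infty$. This answers the two closing questions of [13] and shows that its bound for LPO is not tight for large $B$ and $k$. With recycles, greedy push-out has ratio $\Theta(\log k)$, so it is not asymptotically optimal.

Our upper bounds compare against an offline optimum that may use any order of service. In our lower bounds, the offline solution uses the same queue discipline as the online policy. The results therefore hold for either benchmark. The lower bounds are proved in the Appendix.

### 1.2 Related Work

Keslassy et al. [10] introduced the multipass model. They showed that greedy push-out is optimal under the shortest remaining processing time (SRPT) scheduler, and gave a lower bound for greedy push-out under FIFO with recycles. We know of no earlier superconstant lower bound for arbitrary push-out policies in this model.

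For the plain queue, [13] gives the upper bound $\ln k+3+o(1)$ for LPO and lower bounds of order $\log_Bk$ for PO and LPO; see also the journal version [12]. Lazy policies with other processing orders were studied in [11], again with a logarithmic general upper bound. We borrow from these papers the accounting by iterations and the observation that a packet of the optimum costs the online buffer as much residual work as its largest packet has. Azar and Gilon [2] gave a 2-competitive policy for the plain queue with unit values, together with a deterministic lower bound of about $1.618$. Our results rule out any constant ratio once packets are recycled.

The order $\log k/\log\log k$ also appears in deterministic preemptive scheduling of unit-value jobs with deadlines [3,4]. That problem has no buffer limit, lets the algorithm choose the order of service, and admits a constant randomized ratio [9].

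Our thresholds are in the spirit of threat-based policies for one-way trading [5]. Our randomized lower bound uses the distribution with tail $1/z$ familiar from that setting. Choosing one of several scales at random is the classify-and-randomly-select method [1,14]. For general background, see [6,7,8].

### 1.3 Model Description

A packet $p$ has an integer arrival time $a_p$ and work $r_p\in\{1,\dots,k\}$, revealed on arrival. Its *residual work* is the number of cycles it still needs. Inputs are finite, and burst sizes are unrestricted. Slot $t$ is the interval $[t,t+1]$ and has three steps.

1. *Arrival.* Packets with $a_p=t$ arrive one by one. The policy may drop arriving or stored packets, and may keep at most $B$.
2. *Processing.* The scheduler gives one cycle to one stored packet.
3. *Transmission.* If that packet has no work left, it is transmitted at time $t+1$.

A scheduler is *work-conserving* if it serves a packet whenever the buffer is nonempty. Both FIFO schedulers append accepted packets at the tail and serve the head. The *plain* scheduler leaves an unfinished packet at the head. The scheduler *with recycles* moves it to the tail.

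A policy is $c$-competitive if, on every input, the offline optimum OPT transmits at most $c$ times as many packets as the policy does. For randomized policies, the input is fixed in advance and we take the expected throughput.

We assume that OPT accepts only packets it transmits, and call these *OPT-packets*. Let $c_p$ be the time at which OPT transmits $p$. We say that $p$ *spans* time $x$ if $a_p<x\le c_p$. Such a packet is stored in slot $x-1$, so **at most $B$ OPT-packets span any given time**. We write $H_n=\sum_{i=1}^n1/i$.

### 1.4 Proposed Algorithms

To *exchange* an arriving packet $p$ means to drop one packet of largest residual work among $p$ and the stored packets, and to keep the rest.

**Threshold Push-Out (TPO).** Fix an integer $R$ with $2\le R\le B$ and $R^R\ge k$. Put $\Gamma_n=\max\{0,Rn-B\}$ and $\gamma_n=\Gamma_n-\Gamma_{n-1}$. Define thresholds by

$$\mu_1=k,\qquad \mu_{n+1}=\mu_n(1-1/n)^{\gamma_n}\quad(1\le n\le B).$$

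Here $\gamma_1=0$ and $0^0=1$, so the thresholds are positive and nonincreasing. TPO keeps a counter $n$, which is reset to 0 whenever the buffer becomes empty.

> **Algorithm 1.** TPO($p$)
> 1. Let $d$ be the largest residual work among $p$ and the stored packets.
> 2. If $n<B$ and $d\le\mu_{n+1}$, accept $p$ and increase $n$ by 1.
> 3. Otherwise, exchange $p$.

Thus TPO admits about $B/R$ packets unconditionally, and uses more of the buffer only as its packets become shorter.

**Capped Push-Out ($\mathrm{CPO}_n$).** For $1\le n\le B$, this policy works in iterations. It is a variant of LPO with cap $n$ that does not delay transmissions.

> **Algorithm 2.** $\mathrm{CPO}_n$
> 1. Accept the first $n$ arrivals of the iteration, and exchange every later arrival.
> 2. Start a new iteration once $n$ packets have been transmitted in this one.

A time at which an iteration ends is a *cut*. The buffer is empty at a cut.

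**Random cap (RAND).** Put

$$J=\min\{\lceil\log_4B\rceil,\lceil\log_2\log_2k\rceil\},\qquad n_j=\lceil B/4^{J-j}\rceil\quad(0\le j\le J).$$

RAND chooses $j$ uniformly at the start and runs $\mathrm{CPO}_{n_j}$.

We need only one property of the capped policies.

**Lemma 1.** *Run $\mathrm{CPO}_n$ under any work-conserving scheduler. If a set of at least $n$ packets of total work $w$ arrives during $[u,t]$, then there is a cut in $(u,t+w]$.*

*Proof.* We may assume that there is no cut in $(u,t]$, so all these packets arrive in one iteration. Consider the multiset of stored residual works, together with a zero for each packet already transmitted in the iteration. An arrival inserts its work and, if there are now more than $n$ elements, deletes the largest. Processing decreases an element.

By induction, the $i$th smallest element is at most the $i$th smallest work among the arrivals of the iteration. Hence, after the arrivals at time $t$, the total residual work is at most $w$. All later arrivals of the iteration are exchanged and cannot increase this total. It falls by 1 in every slot, so the iteration ends by time $t+w$. ∎

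## 2 Competitiveness of Deterministic Policies

### 2.1 Lower Bound

**Theorem 1.** *Under FIFO with recycles, every deterministic policy has competitive ratio*

1. *at least $\lfloor\rho\rfloor-2$, if $B\ge\rho^2$;*
2. *at least $\min\{B-1,(1-o(1))\rho\}$ for every $B$, where the $o(1)$ term depends only on $k$ and vanishes as $k\to\infty$.*

The adversary sends bursts of decreasing work. As OPT transmits packets, the policy must store more and more of them, since the input could stop at any moment. This slows the rotation enough that none of its packets finishes.

### 2.2 Upper Bound on the Competitive Ratio of TPO

**Theorem 2.** *Under every work-conserving scheduler, TPO is $(R+1)$-competitive and $\mathrm{CPO}_1$ is $B$-competitive. Consequently, given $k$, ratio $\min\{B,\lceil\rho\rceil+1\}$ is achievable deterministically.*

**Lemma 2.** $\mu_{B+1}\le1$.

*Proof.* Let $I_n=[n-1,n]\cap[B/R,B]$, so that $\gamma_n=R|I_n|$. For $n\ge2$, the average of $1/x$ over $[n-1,n]$ is $\ln\frac n{n-1}$. If $I_n$ has positive length, it is a right-hand part of that interval, and the average over $I_n$ is no larger. Therefore

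$$\ln\frac k{\mu_{B+1}}=\sum_{n=2}^B\gamma_n\ln\frac n{n-1}\ge R\int_{B/R}^B\frac{dx}x=R\ln R\ge\ln k.\qquad∎$$

An *iteration* of TPO starts with an arrival to the empty buffer and ends when the buffer is next empty. Fix an iteration that ends at time $e$, and let $N$ be the final value of its counter. Exchanges preserve occupancy, so TPO transmits exactly $N$ packets in the iteration. Let $P$ be the set of OPT-packets that arrive in the iteration and do not span $e$.

**Lemma 3.** $|P|\le\Gamma_N+N$.

*Proof.* Put $T_j=\sum_{i=j+1}^N\mu_i$. At any moment of the iteration, let $n$ be the counter and $W$ the total residual work of TPO. Let $Q$ be the residual work of OPT on the packets of $P$ that have already arrived. Define

$$Y=W-Q+T_n.$$

Initially $Y=T_0$, and at the end $Y=0$. Processing decreases $W$ by 1 and $Q$ by at most 1, so it does not increase $Y$.

Consider the arrival of a packet $p$ when the counter is $n$. Let $d$ be as in Algorithm 1, and put $\delta=\max\{d,\mu_{n+1}\}\ge r_p$. If the counter increases, then $\delta=\mu_{n+1}$. If $p$ is exchanged, then $\delta=d$, where the case $n=B$ uses Lemma 2. In both cases, $W+T_n$ changes by $r_p-\delta$.

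It follows that $Y$ does not increase if $p\notin P$, and falls by exactly $\delta$ if $p\in P$. In particular, $Y$ is nonincreasing and nonnegative throughout the iteration.

Just before this arrival, TPO stores at most $n$ packets. Each has residual work at most $\delta$. Each also has residual work at most $\mu_n$, since this held when the counter reached $n$ and exchanges do not increase the maximum. Moreover, $\mu_i\le\delta$ for $i>n$. Hence, for every $1\le j\le N$,

$$Y\le W+T_n\le\sum_{i=1}^N\min\{\mu_i,\delta\}\le j\delta+T_j.$$

An arrival from $P$ therefore changes $Y$ to a value $Y'$ satisfying

$$Y'-T_j\le(1-1/j)(Y-T_j)\qquad\text{for all }1\le j\le N.\tag{1}$$

We claim that, for $0\le j\le N$, once $\Gamma_j$ packets of $P$ have arrived,

$$Y\le T_j+j\mu_{j+1}.$$

This is clear for $j=0$. The claim for $j-1$ gives $Y\le T_{j-1}+(j-1)\mu_j=T_j+j\mu_j$. By (1), after $\gamma_j$ further arrivals from $P$ we have $Y-T_j\le j\mu_j(1-1/j)^{\gamma_j}=j\mu_{j+1}$. This proves the claim.

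After $\Gamma_N$ arrivals from $P$, we thus have $Y\le N\mu_{N+1}$. Each further arrival from $P$ decreases $Y$ by at least $\mu_{N+1}>0$, so there are at most $N$ more. ∎

*Proof of Theorem 2.* If TPO drops nothing in an iteration, it transmits every packet that arrives in it.

Otherwise, it performs an exchange at some counter value $n\le N$. Then $n=B$ or $\mu_{n+1}<k$. Either condition implies $\Gamma_n>0$, so $\Gamma_N=RN-B$. At most $B$ OPT-packets span $e$. By Lemma 3, the number of OPT-packets arriving in the iteration is at most

$$B+\Gamma_N+N=(R+1)N.$$

Summing over iterations proves the bound for TPO.

For $\mathrm{CPO}_1$, Lemma 1 gives a cut in $(a_p,a_p+r_p]$ for every packet $p$. Thus every OPT-packet spans a cut. Each cut is a transmission and is spanned by at most $B$ OPT-packets, which gives ratio $B$.

Finally, use TPO with $R=\lceil\rho\rceil$ if $\lceil\rho\rceil<B$, and use $\mathrm{CPO}_1$ otherwise. ∎

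## 3 Competitiveness of Randomized Policies

### 3.1 Lower Bound

**Theorem 3.** *Under FIFO with recycles, every randomized policy has competitive ratio at least $\frac18\ln\min\{B,\lfloor\rho\rfloor\}$ against an oblivious adversary.*

Here each burst is followed by a pause of random length. The packets retained from a burst advance together, so the policy must guess how many of them the pause will let it finish.

### 3.2 Upper Bound on the Competitive Ratio of RAND

**Theorem 4.** *Under every work-conserving scheduler, RAND is $12(J+1)$-competitive against an oblivious adversary.*

Theorems 3 and 4 give the optimal order $\Theta(1+\log\min\{B,\log k\})$ for FIFO with recycles.

For a fixed set of jobs on one preemptive machine, SRPT minimizes the number of unfinished jobs at every time [15]. We may therefore assume that OPT serves its packets by SRPT, since doing so preserves the buffer constraint.

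**Lemma 4.** *Let $D$ be a nonempty set of packets stored by OPT at the same moment. After one suitable packet is removed from $D$, the total original work of the others is at most the total residual work of $D$.*

*Proof.* Let $q_1,\dots,q_l$ be the members of $D$ that have received service, in order of first service. If there are none, the claim is immediate.

When $q_{i+1}$ was first served, its original work was at most the residual work of $q_i$. Since then, its residual work has been strictly smaller than that of $q_i$, so $q_i$ has not been served. Thus the current residual work of $q_i$ is at least $r_{q_{i+1}}$. The unserved packets still have their original work, so we can remove $q_1$. ∎

*Proof of Theorem 4.* Fix an input and a run of each $\mathrm{CPO}_{n_j}$. Call its cuts the *level-$j$ cuts*, and let $e_j(t)$ be the first such cut strictly after $t$, or $\infty$ if there is none. Let $A_j$ be its throughput and put $S=\sum_jA_j$. RAND has expected throughput $S/(J+1)$, so it suffices to show that there are at most $12S$ OPT-packets.

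Give each level-$j$ cut weight $n_j$. The total weight of all cuts is at most $S$. Note that $n_{j+1}\le4n_j$ and $n_J=B$. We count the OPT-packets in three classes.

*Class 1: packets with $e_j(a_p)=\infty$ for some $j$.* An iteration of $\mathrm{CPO}_{n_j}$ that never ends has fewer than $n_j$ arrivals, and all of them are transmitted. This class therefore has at most $S$ packets.

*Class 2: other packets that span a cut.* For such a packet $p$, take the largest $j$ with $e_j(a_p)\le c_p$. Charge $p$ to the level-$j$ cut $e_j(a_p)$. A level-$J$ cut receives at most $B=n_J$ charges.

Let $D$ be the set charged to a level-$j$ cut $x$, where $j<J$. Every $p\in D$ satisfies

$$a_p<x\le c_p<e_{j+1}(a_p).$$

Thus all members of $D$ have the same value $e=e_{j+1}(a_p)$. OPT stores them after the arrivals at time $x-1$ and finishes them by time $e-1$. Their total residual work at time $x-1$ is therefore at most $e-x$.

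If $|D|>n_{j+1}$, Lemma 4 gives $n_{j+1}$ members of $D$ whose total original work is at most $e-x$. Lemma 1 then gives $e\le(x-1)+(e-x)$, a contradiction. Hence $|D|\le4n_j$, and this class has at most $4S$ packets.

If $n_0=1$, every OPT-packet spans a level-0 cut by Lemma 1, and we are done. From now on assume $n_0>1$. Then $4^J<B$, so

$$2^J\ge\log_2k,\qquad n_0\le2B/4^J.\tag{2}$$

*Class 3: all remaining packets.* Group these packets by the first cut, of any level, after their arrival. Divide each group, in arrival order, into blocks of $n_0$ packets and a remainder of fewer than $n_0$. Every cut has weight at least $n_0$, so the remainders contain at most $S$ packets in total.

Consider a block with last arrival time $t$ and total work $w$. No cut separates its arrivals, so Lemma 1 gives $e_0(t)-t\le w$. Take the largest $j$ such that

$$e_j(t)-t\le2^jw,$$

and charge the block to the level-$j$ cut $e_j(t)$.

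Suppose blocks $1,\dots,m$, in arrival order, are charged to a level-$j$ cut $x$. Write $t_i$ and $w_i$ for their last arrival times and total works, and put $V_i=\sum_{l>i}w_l$. The packets in blocks $i+1,\dots,m$ arrive in $[t_i,x)$ and do not span $x$. OPT therefore processes them entirely within this interval, and

$$V_i\le x-t_i\le2^jw_i.\tag{3}$$

If $j<J$, the maximality of $j$ and (3) give

$$e_{j+1}(t_1)>t_1+2^{j+1}w_1\ge x+(x-t_1)\ge x+V_1.$$

By Lemma 1, blocks $2,\dots,m$ must contain fewer than $n_{j+1}$ packets. Hence $mn_0\le n_{j+1}+n_0\le5n_j$.

If $j=J$, then (3) gives $V_{i-1}\ge(1+2^{-J})V_i$. For $m\ge2$, we also have $V_{m-1}\ge n_0$ and $V_1\le2^Jn_0k$. Thus $(1+2^{-J})^{m-2}\le2^Jk$. Using $(1+2^{-J})^{2^J}\ge2$, the inequality $J\le2^J-1$, and (2), we obtain

$$m\le2+2^J(J+\log_2k)\le3\cdot4^J.$$

This also holds for $m<2$. By (2), $mn_0\le6B=6n_J$.

The blocks therefore contain at most $6S$ packets. Altogether, OPT transmits at most $S+4S+S+6S=12S$ packets. ∎

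## 4 Competitiveness of Greedy Push-Out Policies

The greedy rule accepts a packet whenever there is room. When the buffer is full, the arrival pushes out the first packet of largest residual work, provided that the arrival is strictly shorter. Otherwise the arrival is dropped. We consider this rule with three orders of service.

- PO uses the plain FIFO scheduler [13].
- LPO alternates between two kinds of stages [13]. In a *processing stage*, it serves the first packet with residual work greater than 1. When all $m$ stored packets have residual work 1, a *transmission stage* sends these packets in the next $m$ slots. A processing stage may be empty.
- MPO, for multipass push-out, uses FIFO with recycles [10].

In this section, $B\ge2$, $k\ge8$ and $\beta=\min\{B,\ln k\}$.

### 4.1 Lower Bounds

**Theorem 5.** *PO and LPO have competitive ratio $\Omega(\ln k/\ln\beta)$, and at least $(1-o(1))\ln k/\ln\beta$ as $\beta\to\infty$. MPO has competitive ratio at least $\lfloor\log_2k\rfloor/3$.*

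The first construction develops the idea of [13] of placing a long packet ahead of many short ones. A lower bound for MPO already appears in [10]; we include a short argument for completeness.

### 4.2 Upper Bounds on the Competitive Ratios of PO, LPO and MPO

**Theorem 6.** *For every $\lambda>1$, PO and LPO have competitive ratio at most*

$$4+\frac{\ln k}{\ln\lambda}+\lambda\Bigl(2+\frac{\ln k}B\Bigr).\tag{4}$$

*In particular, their ratios are $O(\ln k/\ln\beta)$, and at most $(1+o(1))\ln k/\ln\beta$ as $\beta\to\infty$. MPO has competitive ratio at most $2+\log_2k+2H_k$.*

Call an arrival $p$ *congested* if it finds the online buffer full. In that case, let $M_p$ be the largest stored residual work just before $p$ is handled.

Partition the slots into intervals called *phases*. A phase is congested if it contains a congested arrival. For a slot $t$, let $\theta_t$ be the minimum of $M_p$ over the congested arrivals of its phase with $a_p\le t$, or $\infty$ if there are none. Let $K$ be the number of congested phases, and put $\Lambda=\sum_t1/\theta_t$.

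**Lemma 5.** *If the greedy rule transmits $A$ packets, then for every partition into phases and every $\lambda>1$, OPT transmits at most*

$$A+BK+\frac{A\ln k}{\ln\lambda}+\lambda\Lambda$$

*packets.*

*Proof.* Only uncongested arrivals increase the occupancy, and only transmissions decrease it. Thus there are exactly $A$ uncongested arrivals. At most $BK$ congested OPT-packets span the end of their phase.

Let $\Phi$ be the sum of the natural logarithms of the residual works in the online buffer. It starts at zero and is nonnegative. It increases only at uncongested arrivals, each time by at most $\ln k$. A congested arrival with $r_p\le M_p/\lambda$ decreases it by at least $\ln\lambda$. There are therefore at most $A\ln k/\ln\lambda$ such arrivals.

OPT serves each of its remaining packets $p$ entirely within the phase of its arrival. In each of these $r_p$ slots, $\theta_t\le M_p<\lambda r_p$. These slots contribute at least 1 to $\lambda\Lambda$, and different packets use different slots. ∎

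*Proof of Theorem 6.* For PO and MPO, end a phase at every $B$th transmission. At least $B$ transmissions follow any congested arrival, so every congested phase is completed. Hence $BK\le A$.

*PO.* After a congested arrival $p$ and $j<B$ further transmissions, the first $B-j$ positions hold packets of residual work at most $M_p$. Indeed, processing and transmission preserve this property. A push-out affects these positions only if it removes one of their packets. That packet is then the largest, so all stored packets and the newcomer have residual work at most $M_p$.

Let $h_t$ be the residual work of the packet served in slot $t$, just before service. We have shown that $h_t\le\theta_t$ whenever $\theta_t$ is finite.

In a congested phase, divide the slots with finite $\theta_t$ into at most $B$ runs, each ending with a transmission. Within a run, $h_{t+1}\le h_t-1$, since the head is pushed out only when it is the largest packet. Let $\theta'$ and $\theta''$ be the first and last values of $\theta_t$ in the run. The run has at most $\theta'$ slots, and its $i$th slot from the end satisfies $\theta_t\ge\max\{i,\theta''\}$. Its contribution to $\Lambda$ is at most

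$$\sum_{i=1}^{\theta'}\frac1{\max\{i,\theta''\}}\le1+\ln\frac{\theta'}{\theta''}.\tag{5}$$

Since $\theta_t$ is nonincreasing within the phase, the logarithms sum to at most $\ln k$. Thus $\Lambda\le K(B+\ln k)\le A(1+\ln k/B)$, and Lemma 5 gives (4).

*LPO.* Use the stages as phases, with idle periods forming separate uncongested phases. After a congested arrival, at least $B$ packets are transmitted during the current stage and the next two. Hence $BK\le3A$. Transmission stages contribute at most $A$ to $\Lambda$.

Every congested processing stage is followed by a transmission stage of $B$ packets, so there are at most $A/B$ of them. From the first congestion in such a stage, the buffer stays full and its largest residual work does not increase. Thus again $h_t\le\theta_t$.

Divide these slots into runs that end when the served packet reaches residual work 1 or the stage ends. Packets of residual work 1 are never pushed out, so there are at most $B$ runs. The bound (5) applies to each. Consequently $\Lambda\le A(2+\ln k/B)$, which gives (4).

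The last term of (4) is at most $3\lambda\ln k/\beta$. Taking $\lambda=\sqrt\beta$ gives the claimed order. Taking $\lambda=\beta/\ln^2\beta$ gives the leading constant as $\beta\to\infty$.

*MPO.* Just after a congested arrival $p$, mark the $B$ stored packets. A packet that pushes out a marked packet inherits its mark. In any $B$ consecutive slots, the holder of a mark is either served or replaced by a strictly shorter packet. All $B$ marks are therefore transmitted within $BM_p$ slots.

If the phase ends at time $e$, it follows that $\lceil(e-t)/B\rceil\le\theta_t\le k$ whenever $\theta_t$ is finite. The phase contributes at most $BH_k$ to $\Lambda$, so $\Lambda\le AH_k$. Lemma 5 with $\lambda=2$ completes the proof. ∎

## 5 Conclusion

A plain FIFO queue admits a constant competitive ratio, whereas a FIFO queue with recycles does not. For one core and $B\ge\rho^2$, the optimal ratio with recycles is $\rho+O(1)$ for deterministic policies and $\Theta(\log\log k)$ for randomized ones. The same guarantees can be achieved under every work-conserving scheduler, so recycling is essentially the worst order of service for competitive throughput.

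It remains open to find the leading constant of the randomized ratio, to obtain the same bounds without knowing $k$, and to treat several cores.

## Appendix

We use the following property of FIFO with recycles.

**Rotation property.** Between two consecutive services of a packet $p$, every other packet that is stored at both services is served. This holds because the first service places $p$ behind all those packets.

*Proof of Theorem 1.* Let $R$ and $m$ be positive integers with $b=B/m\ge R+1$. The number $b$ need not be an integer. Put $\pi=\prod_{j=1}^R(1-j/b)$. We first prove a lower bound of $R$ under the condition

$$k\ge bR^R/\pi.\tag{6}$$

Let $I=\lceil(R-1)b\rceil$, so that $Rb\le b+I<Rb+1$. Define integers

$$x_0=k,\qquad x_{i+1}=x_i-\Bigl\lceil\frac{Rx_i}{b+i}\Bigr\rceil\quad(0\le i<I).$$

To see that they are positive, put $u_i=x_i+(b+i)/(R+1)$. The recurrence gives $u_{i+1}\ge u_i(b+i-R)/(b+i)$. Hence, for every $i\le I$,

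$$u_i\ge k\prod_{l=0}^{I-1}\frac{b+l-R}{b+l}=k\prod_{j=1}^R\frac{b-j}{b+I-j}\ge\frac{k\pi}{R^R}\ge b.$$

Since $(b+i)/(R+1)<(Rb+1)/(R+1)\le b$, we have $x_i\ge1$.

The input consists of rounds $i=0,1,\dots$. Round $i$ starts with $B$ packets of work $x_i$ and lasts $mx_i$ slots, with no other arrivals. The adversary ends the input as soon as the policy holds at most

$$\nu_i=m(b+i)/R$$

packets after the arrival step of some slot of round $i$. Since $\nu_I\ge B$, this happens by the first slot of round $I$.

We claim that the policy transmits nothing before the input ends. Suppose that all stored packets have residual work at least $x_i$ at the start of round $i<I$. While the input continues, the policy holds more than $\nu_i$ packets. By the rotation property, consecutive services of one packet within the round are more than $\nu_i$ slots apart. Each packet is therefore served at most

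$$\lceil mx_i/\nu_i\rceil=x_i-x_{i+1}$$

times. All residual works remain at least $x_{i+1}\ge1$, and the claim follows by induction.

If the input ends in round $i$, the policy transmits at most $\nu_i$ packets in total. An offline solution accepts $m$ packets in each earlier round and finishes them within that round. It then accepts all $B$ packets of the last burst. Its throughput is $im+B=R\nu_i$, which proves the lower bound $R$.

It remains to choose the parameters. For $1\le R<B$, take $m=\max\{1,\lfloor B/(R(R+1))\rfloor\}$. Then

$$\min\{B,R(R+1)\}\le b<2R(R+1).$$

(1) Let $R=\lfloor\rho\rfloor-2$. We may assume $R\ge2$, as otherwise the claim is trivial. Since $B\ge\rho^2\ge R(R+1)$, we have $\pi\ge1-\sum_{j=1}^Rj/b\ge1/2$. Condition (6) follows from

$$k\ge(R+2)^{R+2}\ge4(R+2)^2R^R.$$

(2) For every $R<B$,

$$\pi\ge\frac{R!}{(R+1)^R}=\prod_{j=1}^R(1+1/j)^{-j}\ge3^{-R}.$$

Thus (6) holds whenever $k\ge2R(R+1)(3R)^R$. The largest integer satisfying this inequality is $(1-o(1))\rho$. Take $R$ to be the smaller of that integer and $B-1$. ∎

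*Proof of Theorem 3.* We may assume $\rho\ge2$. Put

$$L=\min\{B,\lfloor\rho\rfloor-1\},\qquad m=\lfloor B/L\rfloor,\qquad x_i=4(L+1)^{L-i}\quad(1\le i\le L).$$

Then $B\le2mL$ and $x_1\le(L+1)^{L+1}\le k$.

Let $Z_1,\dots,Z_L$ be independent random variables on $\{1,\dots,L\}$, with $\Pr[Z_i\ge z]=1/z$ for $z=1,\dots,L$. Round $i$ starts with $B$ packets of work $x_i$ and lasts $mZ_ix_i$ slots. An offline solution accepts $mZ_i\le B$ of these packets and finishes them within the round. Its expected throughput is $mLH_L$.

Fix a deterministic policy. Call a packet of burst $i$ *advanced* if it receives at least $x_i/2$ cycles during round $i$. Condition on the history before that round, and consider the run in which no further burst arrives. This run agrees with the actual one throughout round $i$.

If no packet of burst $i$ ever receives $x_i/2$ cycles in this run, there are no advanced packets. Otherwise, suppose this first happens in the $\tau$th slot of the round, and let $n$ be the number of packets of burst $i$ stored in that slot. Only these $n$ packets can be advanced, and only if the round lasts at least $\tau$ slots.

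By the rotation property, each of them has by then received at least $x_i/2-1\ge x_i/4$ cycles. Hence $\tau\ge nx_i/4$. The expected number of advanced packets is therefore at most

$$n\Pr[Z_i\ge n/(4m)]\le4m.$$

All later rounds together last at most $mL\sum_{l>i}x_l<mx_i$ slots. Thus at most $2m$ packets of burst $i$ that are not advanced can finish by the end of the last round. After the last round, the policy transmits at most $B$ more packets.

Its expected throughput is at most $6mL+B\le8mL$. Averaging over random choices gives the same bound for a randomized policy. Its competitive ratio is therefore at least

$$H_L/8\ge\tfrac18\ln(L+1)\ge\tfrac18\ln\min\{B,\lfloor\rho\rfloor\}.\qquad∎$$

*Proof of Theorem 5.* For PO and LPO, it suffices to consider sufficiently large $k$. Put

$$b=\min\{B,\lceil\ln k\rceil\},\quad m=\lceil B/b\rceil,\quad L=\lfloor\log_{b+2}k\rfloor-1,\quad y_i=(b+2)^{L+1-i}.$$

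Let $\varepsilon=0$ for PO and $\varepsilon=1$ for LPO. At the start of round $i$, where $1\le i\le L$, let $f_i$ be the number of stored packets with residual work 1. Send $m$ long packets of work $by_i+\varepsilon\le k$, followed by

$$s_i=B-m-f_i$$

short packets of work $y_i$. The round lasts $s_iy_i$ slots, during which the offline solution transmits the short packets. We check below that $s_i>0$.

Inductively, every old packet has residual work either 1 or at least $y_{i-1}>by_i+1$. The burst therefore replaces all old packets of the latter kind and is retained in full. Since $s_i<mb$, the policy serves only long packets during the round.

PO needs $by_i$ slots to transmit a long packet, and LPO needs $by_i$ slots to reduce it to residual work 1. This happens to at most $m-1$ packets. The length of the round is a multiple of $y_i$, so all other packets of the burst retain residual work at least $y_i$. This preserves the induction hypothesis. It also shows that LPO starts no transmission stage during the rounds.

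Consequently $f_i\le(m-1)L$. The policy transmits at most $B+(m-1)L$ packets in total, whereas OPT transmits at least $L(B-m-(m-1)L)$.

If $b=B$, then $m=1$ and $s_i=B-1>0$, and the ratio is at least $(1-1/B)L$. Otherwise $b=\lceil\ln k\rceil$. Then $m/B\le2/b=o(1)$ and $(m-1)L/B\le L/b=o(1)$, so $s_i>0$ and the ratio is at least $(1-o(1))L$. Since $b\le\beta+1$, both claims for PO and LPO follow.

For MPO, put $L=\lfloor\log_2k\rfloor$, $m=\lfloor B/2\rfloor$ and $x_i=2^{L-i}$. For $0\le i<L$, round $i$ starts with $B$ packets of work $x_i$ and lasts $mx_i$ slots. As long as nothing is transmitted, the buffer stays full. By the rotation property, each packet is then served at most $\lceil mx_i/B\rceil\le x_i/2$ times in the round.

By induction, all residual works stay at least $x_{i+1}\ge1$ throughout round $i$. MPO therefore transmits only the $B$ packets left after the last round, while OPT transmits at least $mL\ge BL/3$. ∎
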